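\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,centering,scale=0.75]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{Infinite divisibility and convolution roots\\
of multivariate heavy-tailed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marinelli, d'Addona and Rachev model daily returns by multivariate laws
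whose marginals are stable or Student, with different tail indices. We
ask whether such a return can be a sum of $n$ independent, identically
distributed intraday returns. A Gaussian vector whose coordinates are
multiplied by independent nonconstant positive scales is shown never
to be infinitely divisible, unless its covariance matrix is diagonal.
For the stable-like and $t$-like laws with tail indices larger than
one, we bound $n$ explicitly in terms of the correlations. In dimension
two the bound is also sufficient, provided the correlation is small
enough or $n$ is large enough. A nontrivial, nonsingular Gaussian copula
with the same marginals has no convolution root of any order $n\ge2$.
A nonsingular meta-stable law in dimension at least two, with all
indices in $]1,2[$, is infinitely divisible only if it is stable.
\end{abstract}

\section{Introduction}
This paper examines whether some multivariate heavy-tailed models for
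daily returns can be carried over to shorter horizons. The models are
those of Marinelli, d'Addona and Rachev \cite{MDR}. Their stable-like
and $t$-like laws multiply the coordinates of a Gaussian vector by
independent random scales. Their meta-stable and meta-$t$ laws combine
an elliptical copula with prescribed marginals. In each case the
marginals are symmetric stable or Student, hence infinitely divisible
\cite{Gro}, so that every single risk factor is the increment of a
L\'evy process. It is natural to ask the same of the whole vector and,
if the answer is negative, into how many pieces the day can be split.

Let us recall what is known about similar constructions. Multiplying a
Gaussian vector by the square root of one positive infinitely divisible
variable gives an infinitely divisible law, and the same holds for
multivariate subordination of independent components \cite{BPS}.
Neither result covers correlated coordinates with separate scales,
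which are also used in graphical modelling \cite{FD}.
Barndorff-Nielsen and P\'erez-Abreu \cite{BNPA} introduced a weaker
property, marginal infinite divisibility, in their study of Gaussian
mixtures with random covariance matrices. Infinitely divisible
marginals do not in general make a vector infinitely divisible: for
squared Gaussian vectors there is an exact criterion, due to Griffiths
\cite{Gri} and Bapat \cite{Bap}. The joint tails of sums of
asymptotically independent heavy-tailed vectors were described by Das
and Fasen-Hartmann \cite{DF}, and our necessary condition rests on the
same principle of a few large jumps. We do not know of an earlier
criterion for the infinite divisibility of the laws of \cite{MDR}, nor
of any result on their convolution roots.

Our results are as follows. In \S\ref{sec:like} we determine all
infinitely divisible vectors obtained from a Gaussian one by
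independent positive scales, with no moment or regularity assumption.
For the stable-like and $t$-like laws with tail indices $a_i>1$, we
then show that a root of order $n$ can exist only if
\begin{equation}\label{eq:intro}
\frac{\E\big[(Z_1^+)^{a_i}(Z_2^+)^{a_j}\big]}
{\E(Z_1^+)^{a_i}\;\E(Z_2^+)^{a_j}}\ \ge\ 1-\frac1n
\qquad\text{for all }i\neq j.
\end{equation}
Here $Z_1,Z_2$ are jointly standard Gaussian with correlation
$-|Q_{ij}|$, and $Q$ is the correlation matrix of the underlying
Gaussian vector. Our main result, proved in \S\ref{sec:proof}, is that
\eqref{eq:intro} is also sufficient in dimension two whenever
$|Q_{12}|\le q_0$ or $n\ge n_0$, with $q_0$ and $n_0$ depending only on
the marginals. These laws are thus divisible a finite, exactly known
number of times. In \S\ref{sec:meta} we treat Gaussian copulas with
the same marginals, and meta-stable laws with indices in $]1,2[$.

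A few conventions are in order. A random vector is
\emph{$n$-divisible} if it is distributed as a sum of $n$ i.i.d.\
vectors, whose law is then an $n$-th root. We write $\gamma$ for the
standard Gaussian density, $\He_k$ for the associated monic Hermite
polynomials, $\jb{x}=1+|x|$, and $f^\vee$ for the inverse Fourier
transform, which maps a characteristic function to its density. The
positive constants $c,C$, and those implied by $O$ and $\asymp$, may
change from line to line. In \S\ref{sec:proof} and in the appendix they
depend only on the marginal laws and on any subscripts.

\section{Multivariate stable-like and $t$-like risk factors}
\label{sec:like}

\subsection{Description of the model}
Throughout the paper $d\ge2$ and $G\sim N(0,Q)$, where $Q$ is a
nonsingular $d\times d$ correlation matrix. Let $R_1,\dots,R_d$ be
positive random variables, independent of each other and of $G$, and
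set
\begin{equation}\label{eq:X}
X=(R_1G_1,\dots,R_dG_d).
\end{equation}
We call a scale $R$, and the corresponding law of $RG_1$,
\emph{admissible with index $a$} in either of two cases:
\begin{itemize}
\item[(S)] $\E e^{-s^2R^2/2}=e^{-|s|^a}$, with $1<a<2$;
\item[(T)] $R^{-2}$ is $\chi^2$ with $a>1$ degrees of freedom.
\end{itemize}
Up to deterministic scale factors, which do not affect divisibility,
these give the stable-like and the $t$-like laws of \cite{MDR}. The two
types may be mixed in one vector. In both cases the density of $R$
satisfies
\begin{equation}\label{eq:fR}
f_R(r)=c_Rr^{-1-a}+O(r^{-2-a}),\qquad r>0,
\end{equation}
with $c_R>0$, and $\E R$ and $\E R^{-1}$ are finite. For (S) this
follows from the usual expansions of one-sided stable densities
\cite[\S14]{Sato}.

Let $q=Q_{12}$, and let $\phi$ and $\phi_i=e^{-\psi_i}$ be the
characteristic functions of $(X_1,X_2)$ and $X_i$. Let $U_i(s)$ be
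distributed as $sR_i$ under the probability with density
$e^{-s^2R_i^2/2}/\phi_i(s)$, with $U_1,U_2$ independent. Conditioning
on the scales gives
\begin{equation}\label{eq:H}
\phi(s,t)=\phi_1(s)\phi_2(t)H(s,t),\qquad
H(s,t)=\E e^{-qU_1(s)U_2(t)}.
\end{equation}
The characteristic function of $X$ is positive, so $X$ has at most one
$n$-th root.

\subsection{Infinite divisibility}
In this subsection the scales need not be admissible.

\begin{thm}\label{thm:ID}
The vector \eqref{eq:X} is infinitely divisible if and only if its
marginals are, and $Q_{ij}=0$ whenever $i\ne j$ and $R_i$ is not
constant.
\end{thm}
\begin{proof}
If the conditions hold, $X$ consists of a Gaussian block and of
infinitely divisible coordinates, all mutually independent.

Conversely, suppose that $(X_1,X_2)$ is infinitely divisible, that
$R_1$ is not constant and that $q\ne0$. Changing the sign of $X_2$, we
may take $q>0$. Let $\Sigma$ be the Gaussian covariance and $\Pi$ the
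L\'evy measure of this symmetric law. The L\'evy--Khintchine formula
gives
\begin{align}
\log H(s,t)&=S(s,t)-\Sigma_{12}st-\int\sin sx\,\sin ty\;\Pi(dx,dy),
\label{eq:LK}\\
S(s,t)&:=\int(1-\cos sx)(1-\cos ty)\,\Pi(dx,dy)\le2\psi_1(s).\nonumber
\end{align}
Let $s,t>0$, and let $V,V'$ be independent copies of $U_1(s)U_2(t)$.
Then
\begin{equation}\label{eq:var}
e^{2S(s,t)}=H(s,t)H(s,-t)=\E\cosh q(V-V')
\ge1+q^2\Var U_1(s)\;\E U_2(t)^2.
\end{equation}
Taking $s=1$, we see that $\E U_2(t)^2=t\psi_2'(t)$ is bounded. Hence
$R_2$ is not constant either, and by symmetry $s\psi_1'(s)$ is bounded.
Thus $\psi_1(s)=O(\log s)$ at infinity, which forces
$\Sigma_{11}=\Sigma_{12}=0$. Moreover
\[
\Pi(|x|>1/T)\le\frac CT\int_0^T\psi_1(s)\,ds=O(\log T),
\]
so that $\int(1\wedge|x|)\,d\Pi<\infty$.

For $t>0$ we have $H(1,t)\le1$, and \eqref{eq:LK} yields
\[
\int(1-\cos x)(1-\cos ty)\,d\Pi\le\int\sin x\,\sin ty\;d\Pi .
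\]
Average over $t\in[0,T]$ and let $T\to\infty$. By dominated
convergence, $\int_{y\ne0}(1-\cos x)\,d\Pi=0$. Therefore $S(1,t)=0$ for
all $t$, contradicting \eqref{eq:var}.
\end{proof}

\subsection{Convolution roots}
In a sum, two coordinates can become large because of two different
summands (cf.\ \cite{DF}). This bounds the joint tails from below.

\begin{lemma}\label{lem:tail}
Let $(X_1,X_2)$ be any $n$-divisible vector with admissible marginals,
and define $x_i=x_i(p)$ by $\P(X_i>x_i)=p$. If
$\P(|X_1|>x_1,|X_2|>x_2)=o(p)$ as $p\to0$, then, for either sign,
\[
\liminf_{p\to0}p^{-2}\,\P(X_1>x_1,\ \pm X_2>x_2)\ge1-1/n.
\]
\end{lemma}
\begin{proof}
Write $X=Y^1+\dots+Y^n$. The variable $Y^1_i$ has characteristic
function $\phi_i^{1/n}$, hence
\[
\P(Y^1_i>x)\sim\P(X_i>x)/n\sim cx^{-a_i}.
\]
This standard fact is also contained in Lemma \ref{lem:marg}(i) below.
Fix $\delta>0$. By regular variation, the assumption remains true with
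$\delta x_i/2$ in place of $x_i$. Since $X-Y^1$ is independent of
$Y^1$, it follows that
$\P(|Y_1^1|>\delta x_1,|Y_2^1|>\delta x_2)=o(p)$.

For $j\ne k$, consider the event that $Y_1^j>(1+n\delta)x_1$, that
$\pm Y_2^k>(1+n\delta)x_2$, and that all other entries satisfy
$|Y_i^l|\le\delta x_i$. These $n(n-1)$ events are disjoint and are
contained in $\{X_1>x_1,\pm X_2>x_2\}$. Each has probability asymptotic
to $(p/n)^2(1+n\delta)^{-a_1-a_2}$. It remains to let $\delta\to0$.
\end{proof}

Assume from now on that the scales are admissible, and define
\[
m(q)=\frac{\E\big[(G_1^+)^{a_1}(G_2^+)^{a_2}\big]}
{\E(G_1^+)^{a_1}\,\E(G_2^+)^{a_2}},\qquad
\tau_*(q)=1-m(-|q|).
\]
The function $m$ is strictly increasing, because $m'(q)$ is a positive
multiple of $\E[(G_1^+)^{a_1-1}(G_2^+)^{a_2-1}]$. Let $W_i$ have density
proportional to $y^{a_i}\gamma(y)$ on $]0,\infty[$, and put
$h_i(k)=\E\,\He_k(W_i)$. Mehler's formula gives
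\begin{equation}\label{eq:mehler}
m(q)=\sum_{k\ge0}\frac{q^k}{k!}h_1(k)h_2(k).
\end{equation}
Here $h_i(0)=1$ and, integrating by parts for the second identity,
\begin{equation}\label{eq:h}
h_i(1)=\kappa_i:=\frac{\sqrt2\,\Gamma(1+a_i/2)}{\Gamma((1+a_i)/2)}>1,
\qquad h_i(k+2)=(a_i-k)h_i(k).
\end{equation}
In particular, $\tau_*(q)\sim\kappa_1\kappa_2|q|$ as $q\to0$.

\begin{thm}\label{thm:main}
Let $X=(R_1G_1,R_2G_2)$, with admissible scales and correlation $q$.
\begin{itemize}
\item[(i)] If $X$ is $n$-divisible, then $n\tau_*(q)\le1$.
\item[(ii)] There is $q_0>0$, depending only on the marginals, such
that $\phi^\tau$ is a characteristic function whenever
$0<|q|\le q_0$ and $\tau_*(q)\le\tau\le1$.
\end{itemize}
Consequently, if $|q|\le q_0$ or $n\ge n_0:=1/\tau_*(q_0)$, then $X$ is
$n$-divisible if and only if $n\tau_*(q)\le1$.
\end{thm}
\begin{proof}
By \eqref{eq:fR}, $r^{a_i}\P(R_i>r)$ is bounded and has a positive limit
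at infinity. Conditioning on $G$ and using dominated convergence, we
get
\[
p^{-2}\,\P(X_1>x_1,\ \pm X_2>x_2)\longrightarrow m(\pm q).
\]
Since $X$ is symmetric, Lemma \ref{lem:tail} applies and gives (i).
Part (ii) is proved in \S\ref{sec:proof}. For the last assertion, note
that $n\ge n_0$ and $n\tau_*(q)\le1$ imply $|q|\le q_0$, and that $X$
is infinitely divisible when $q=0$.
\end{proof}

\begin{rmk}
Part (i), applied to all pairs of coordinates, gives \eqref{eq:intro}.
It excludes every root of order $n\ge2$ once $m(-|q|)<1/2$. Summing
\eqref{eq:mehler} numerically, this happens for $|q|\ge0.27$ with two
stable marginals of index $1.7$, and for $|q|\ge0.15$ with two Student
marginals with four degrees of freedom.
\end{rmk}

\subsection{Higher dimensions}
Condition \eqref{eq:intro} cannot be sufficient uniformly in the
dimension.

\begin{prop}
Let the $R_i$ have one admissible law, and let $Q_{ij}=q\in\,]0,1[$ for
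all $i\ne j$. If $d$ is large enough, $X$ is not $n$-divisible for any
$n\ge2$.
\end{prop}
\begin{proof}
Theorem \ref{thm:main}(i) leaves finitely many values of $n$. If the
claim failed, one $n\ge2$ would therefore work for all $d$. The roots,
being unique, would define an infinite exchangeable sequence.

Let $Z,Z'$ be standard Gaussian, with $Z,Z',R_1$ independent, and let
$\nu_z$ be the law of $R_1(\sqrt q\,z+\sqrt{1-q}\,Z')$. By de Finetti's
theorem and the uniqueness of the mixing law, there are i.i.d.\ random
probability measures with
$\mu_1*\dots*\mu_n\stackrel{d}{=}\nu_Z$. Put $\mu=\mu_1$ and
$\lambda=\mu_2*\dots*\mu_n$, and let $(\mu',\lambda')$ be an
independent copy of $(\mu,\lambda)$. Denote the means of these four
measures, divided by $\sqrt q\,\E R_1$, by $y,z,y',z'$. They are finite
and nondegenerate, and $\mu*\lambda=\nu_{y+z}$ almost surely. Hence
\[
\nu_{y+z}*\nu_{y'+z'}=\nu_{y+z'}*\nu_{y'+z}\qquad\text{a.s.}
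\]
Now $\nu_z(]x,\infty[)\sim c\,\Theta(z)x^{-a}$, where
$\Theta(z)=\E((\sqrt q\,z+\sqrt{1-q}\,Z')^+)^a$ is strictly convex.
Tail constants add under convolution, so
\[
\Theta(y+z)+\Theta(y'+z')=\Theta(y+z')+\Theta(y'+z).
\]
This forces $(y-y')(z-z')=0$ almost surely, a contradiction.
\end{proof}

\section{Existence of convolution roots}\label{sec:proof}
We prove Theorem \ref{thm:main}(ii) by comparing $(\phi^\tau)^\vee$
with the product of its marginals. At the threshold, their ratio
vanishes at infinity in two quadrants. We show that the term of first
order in $q$ stays above its limit there by at least
$c|q|(\jb{x_1}^{-1}+\jb{x_2}^{-1})$, while the remainder differs from
its limit by at most $Cq^2(\jb{x_1}^{-1}+\jb{x_2}^{-1})$. Throughout,
$0<\tau\le1$.

\subsection{Estimates in one variable}
In this subsection and the next we work with one marginal and drop its
index. Set $b=a$ in case (S) and $b=1$ in case (T). In case (T), with
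$\mu=a/2$, we have $\phi(s)=cs^\mu K_\mu(s)$ and
$\psi'=K_{\mu-1}/K_\mu$ for $s>0$, and $K_\mu$ has no zeros with
$\Re s\ge0$ \cite[\S15.7]{Wat}. In both cases, therefore, $\psi$ extends
analytically to the right half-plane, and
\begin{equation}\label{eq:psi}
s\psi'(s)\sim bs^b\qquad\text{as }s\to\infty,\ |\arg s|\le\pi/4 .
\end{equation}
Define $u_k(s)=\E U(s)^k$ and $w_k=i^ku_k$.

\begin{lemma}\label{lem:sym}
For real $s\ne0$ and integers $k\ge1$, $r\ge0$,
\begin{gather}
|s^r\partial^ru_k(s)|\le C_r\,C^k(1\wedge|s|)(k+|s|^b)^{k/2},
\label{eq:uk}\\
|s^r\partial^r\phi^\tau(s)|\le C_re^{-c\tau|s|^b},\qquad
|s^r\partial^r(\phi-1)(s)|\le C_r|s|,\label{eq:phit}\\
\E\exp\big(c(U(s)-u_1(s))^2\big)\le C.\label{eq:subg}
\end{gather}
\end{lemma}
\begin{proof}
By parity and Cauchy's inequalities, it suffices to prove \eqref{eq:uk}
and \eqref{eq:phit} with $r=0$ in the sector $|\arg s|\le\pi/8$. There,
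\eqref{eq:phit} follows from \eqref{eq:psi} and $\E R<\infty$. For
$|s|\le1$,
\[
|u_k(s)|\le C\,\E\big[(|s|R)^ke^{-c|s|^2R^2}\big]
\le C|s|\,\E R\,\sup_{y>0}y^{k-1}e^{-cy^2},
\]
which gives \eqref{eq:uk}. Let $|s|\ge1$ and $\lambda=|s|^b$. We have
\[
u_{2j}(s)=(-2)^j\,\partial_z^j\,
\frac{\phi(s\sqrt{1+z})}{\phi(s)}\Big|_{z=0}.
\]
On the circle $|z|=j/(2(j+\lambda))$ the ratio is bounded by $e^{Cj}$,
by \eqref{eq:psi}. Hence $|u_{2j}|\le C^j(j+\lambda)^j$. For odd orders
we use
\[
u_{2j-1}(s)=\frac1{\sqrt{2\pi}}\int_0^\infty
\frac{u_{2j}(s\sqrt{1+z})}{(1+z)^j}\,
\frac{\phi(s\sqrt{1+z})}{\phi(s)}\,\frac{dz}{\sqrt z}.
\]
The first fraction in the integrand is bounded by $C^j(j+\lambda)^j$,
and the second by $C\exp(-c\lambda((1+z)^{b/2}-1))$. Thus
$|u_{2j-1}|\le C^j(j+\lambda)^j\lambda^{-1/2}$. Since
$j+\lambda\le(1+j)\lambda$, this proves \eqref{eq:uk}.

For real $s>0$ and $|z|\le1/4$ we have
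$\log\E e^{zU^2}=\psi(s)-\psi(s\sqrt{1-2z})$. This gives
\eqref{eq:subg} for $s\le1$. For $s\ge1$ the right side is analytic in
$z$ and $O(\lambda)$, so $\log\E e^{z(U^2-u_2)}\le C\lambda z^2$ for
real $|z|\le1/8$. Chernoff's bound gives
\[
\P(|U^2-u_2|>y)\le2e^{-c\min(y,\,y^2/\lambda)}.
\]
Here $u_2=s\psi'(s)\asymp\lambda$. Moreover $|U-\sqrt{u_2}|>y$ implies
$|U^2-u_2|>y\max(y,\sqrt{u_2})$. Therefore
$\P(|U-\sqrt{u_2}|>y)\le2e^{-cy^2}$, and \eqref{eq:subg} follows.
\end{proof}

To keep track of tails, let $\cA$ be the space of Fourier transforms
$f$ for which there are constants $c_\pm(f)$ such that
\[
\|f\|_\cA:=|c_+(f)|+|c_-(f)|+\sup_{x\ne0}\jb{x}\,
\big|\jb{x}^{1+a}f^\vee(x)-c_{\sgn x}(f)\big|<\infty .
\]
It is an algebra, and
\begin{equation}\label{eq:alg}
\|fg\|_\cA\le C\|f\|_\cA\|g\|_\cA,\qquad
c_\pm(fg)=f(0)c_\pm(g)+g(0)c_\pm(f).
\end{equation}
Indeed, take $f,g$ of norm one and consider
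$\int f^\vee(x-y)g^\vee(y)\,dy$. For $|y|<|x|/2$ we have
\[
f^\vee(x-y)=c_{\sgn x}(f)\jb{x}^{-1-a}+O(\jb{y}\jb{x}^{-2-a}),
\]
and $\jb{y}g^\vee(y)$ is integrable because $a>1$. The region
$|x-y|<|x|/2$ is symmetric. What is left contributes
$O(\jb{x}^{-1-2a})=O(\jb{x}^{-2-a})$.

Fix an integer $L\ge\max(a_1,a_2)+4$. Compactly supported $C^L$
functions belong to $\cA$ and have $c_\pm=0$. Fix also an even smooth
function $\chi_0$, equal to one on $[-1,1]$ and supported in $[-2,2]$,
and put $\zeta(s)=\chi_0(s/2)$.

\begin{lemma}\label{lem:low}
We have $\phi\in\cA$, with $c_\pm(\phi)=:c_0>0$. If $g$ is smooth on
$]0,1]$, then $\zeta g(\phi)\in\cA$, with $c_\pm=c_0g'(1)$ and norm at
most $C\|g\|_{C^{2L+1}([\phi(4),1])}$. For $k\ge1$,
\[
\|\zeta w_k\|_\cA\le C^kk^{k/2},\qquad
c_\pm(\zeta w_k)=(\pm1)^kc_0h(k).
\]
\end{lemma}
\begin{proof}
For $k\ge0$ we have $w_k(s)\phi(s)=\E[\He_k(G_1)e^{isRG_1}]$. Hence, for
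$x>0$,
\[
(w_k\phi)^\vee(\pm x)=\E\big[R^{-1}(\He_k\gamma)(\pm x/R)\big]
=(\pm1)^k\int_0^\infty\He_k(y)\gamma(y)f_R(x/y)\,\frac{dy}y .
\]
For $x\le1$, use the first expression and Cram\'er's bound
$|\He_k\gamma|\le\sqrt{k!}$. For $x\ge1$, insert \eqref{eq:fR} in the
second and use the Cauchy--Schwarz inequality. This gives
$\|w_k\phi\|_\cA\le C\sqrt{k!}$ and
$c_\pm(w_k\phi)=(\pm1)^kc_0h(k)$.

Next expand $g(\phi)$ in powers of $\phi-1$ up to order $L$. The
polynomial part is covered by \eqref{eq:alg}. The remainder is
$(\phi-1)^{L+1}$ times a smooth function of $\phi$. By \eqref{eq:phit}
its $r$-th derivative is $O(|s|^{L+1-r})$, so it is of class $C^L$.
Finally, apply \eqref{eq:alg} to
$\zeta w_k=(\zeta/\phi)(w_k\phi)$, noting that $w_k(0)=0$ for $k\ge1$.
\end{proof}

For $j\ge1$ let $\chi_j(s)=\chi_0(2^{-j}s)-\chi_0(2^{1-j}s)$, so that
$\sum_{j\ge0}\chi_j=1$. Define
\begin{align*}
\|f\|_0&=\|\zeta f\|_\cA,&\Omega_0(x)&=\jb{x}^{-1-a},\\
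\|f\|_j&=\max_{r\le L}\ \sup_{2^{j-1}\le|s|\le2^{j+1}}|s^rf^{(r)}(s)|,
&\Omega_j(x)&=2^j\jb{2^jx}^{-L}\qquad(j\ge1).
\end{align*}
By \eqref{eq:alg} for $j=0$, and by integration by parts for $j\ge1$,
\begin{equation}\label{eq:prod}
|(\chi_jf_1\cdots f_p)^\vee|\le C_p\|f_1\|_j\cdots\|f_p\|_j\,\Omega_j .
\end{equation}
The two lemmas give, for all $j\ge0$,
\begin{equation}\label{eq:norms}
\|w_k\|_j\le C^k(k+2^{jb})^{k/2},\qquad
\|\phi^\tau\|_j\le Ce^{-c\tau2^{jb}}.
\end{equation}
Using each of the two decaying factors in turn, we also get, for
$0<\beta\le b$,
\begin{equation}\label{eq:sum}
\sum_{j\ge1}2^{j\beta}e^{-c\tau2^{jb}}\Omega_j(x)\le
\begin{cases}
C_\beta(\tau^{1/b}+|x|)^{-1-\beta},&|x|\le1,\\
C|x|^{-L},&|x|\ge1.
\end{cases}
\end{equation}

\subsection{Densities of the marginal roots}
Let $\ell$ and $v$ be the restrictions to $x\ne0$ of the tempered
distributions $(-\psi)^\vee$ and $w_1^\vee$. Thus $\ell$ is the L\'evy
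density of the marginal, which has no Gaussian part. The next lemma is
proved in Appendix \ref{app}.

\begin{lemma}\label{lem:gap}
The function $\ell$ is even and decreases in $|x|$. It satisfies
$\ell(x)\asymp|x|^{-1-b}$ for $|x|\le1$ and $\ell(x)\asymp|x|^{-1-a}$ for
$|x|\ge1$. Moreover,
\[
|v(x)|\le\kappa\,\ell(x)-c\jb{x}^{-2-a}.
\]
\end{lemma}

We transfer this inequality to the real functions
$\ell_\tau=\tau^{-1}(\phi^\tau)^\vee$ and $v_\tau=(w_1\phi^\tau)^\vee$.

\begin{lemma}\label{lem:marg}
Uniformly in $\tau\in\,]0,1]$ and $x\in\R$:
\begin{itemize}
\item[(i)] $\ell_\tau(x)\ge c\,\ell(\tau^{1/b}+|x|)$, and
$c_0\jb{x}^{-1-a}/\ell_\tau(x)=1+O(\jb{x}^{-1})$;
\item[(ii)] $|v_\tau|\le C\ell_\tau$, and there is $\tau_0>0$ such that
$|v_\tau(x)|\le(\kappa-c\jb{x}^{-1})\ell_\tau(x)$ for $\tau\le\tau_0$.
\end{itemize}
\end{lemma}
\begin{proof}
We first claim that, for each $x_0>0$,
\begin{equation}\label{eq:conv}
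|\ell_\tau-\ell|+|v_\tau-v|\le C_{x_0}\,\tau\jb{x}^{-2-a},
\qquad|x|\ge x_0 .
\end{equation}
Away from the origin, the two differences are the inverse transforms of
$(\phi^\tau-1)/\tau-\log\phi$ and of $w_1(\phi^\tau-1)$. By Lemma
\ref{lem:low} and \eqref{eq:alg}, their products with $\chi_0$ have
norm $O(\tau)$ in $\cA$, and have $c_\pm=0$. Both functions are
$O(\tau(1+|s|^{2b}))$ in the sector $|\arg s|\le\pi/8$, so their $j$-th
norms are $O(\tau2^{2jb})$ for $j\ge1$. Since $L>1+2b$, summing
\eqref{eq:prod} gives \eqref{eq:conv}.

Let $\delta=\tau^{1/b}$, and split the law with L\'evy density
$\tau\ell$ at jump size $\delta$. The number of large jumps is Poisson
with bounded mean. The small jumps have total variance at most
$C\delta^2$, so their sum lies in $[-M\delta,M\delta]$ with probability
at least $1/2$, for a constant $M$. Keeping only the event of exactly
one large jump, we obtain
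\[
\tau\ell_\tau(x)\ge c\tau\,\ell(|x|+M\delta),\qquad|x|\ge(M+1)\delta .
\]
A symmetric infinitely divisible law with unimodal L\'evy density is
unimodal \cite[\S54]{Sato}. This extends the lower bound in (i) to all
$x$. The second part of (i) follows from this bound, from $\phi\in\cA$,
and from \eqref{eq:conv}, used at $\tau$ and at $1$.

For $|x|\le1$, \eqref{eq:prod}--\eqref{eq:sum} and (i) give
$|v_\tau|/\ell_\tau\le C(\tau^{1/b}+|x|)^{b/2}$. Choose $x_0$ so that
this is at most $\kappa/2$ when $|x|$ and $\tau^{1/b}$ are at most
$x_0$. For $|x|\ge x_0$, Lemma \ref{lem:gap}, \eqref{eq:conv} and (i)
give $\ell_\tau\asymp\jb{x}^{-1-a}$ and
\[
\kappa\ell_\tau-|v_\tau|\ge(c-C\tau)\jb{x}^{-2-a}.
\]
Both assertions of (ii) follow.
\end{proof}

\subsection{The remainder}
We now restore the index $i=1,2$ of the marginal, writing $w_{i,k}$,
$\ell_{i,\tau}$ and so on. In a product, a factor with index $i$ is
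evaluated at the $i$-th variable. Put
\[
\cR=\frac{H^\tau-1}\tau-q\,w_{1,1}w_{2,1},\qquad
\cE(z)=m(z)-1-\kappa_1\kappa_2z,\qquad
\omega(x)=\jb{x_1}^{-1}+\jb{x_2}^{-1}.
\]

\begin{prop}\label{prop:rem}
There is $q_0>0$ such that, for $|q|\le\min(q_0,\tau)$ and
$x_1x_2\ne0$,
\[
\frac{(\phi_1^\tau\phi_2^\tau\cR)^\vee(x)}
{\ell_{1,\tau}(x_1)\ell_{2,\tau}(x_2)}
=\cE\big(q\sgn(x_1x_2)\big)+O\big(q^2\omega(x)\big).
\]
\end{prop}
\begin{proof}
For $j,l\ge0$ let $e_{jl}$ be the inverse transform of
$\chi_j(s)\chi_l(t)\phi_1^\tau\phi_2^\tau\cR$, and set
\[
\Lambda_1=2^{jb_1},\quad\Lambda_2=2^{lb_2},\quad
\Lambda=\Lambda_1+\Lambda_2,\quad\delta=|q|\sqrt{\Lambda_1\Lambda_2}.
\]
We shall prove that
\begin{gather}
|e_{jl}(x)|\le C\delta^2e^{-c\tau\Lambda}\,
\Omega_{1,j}(x_1)\Omega_{2,l}(x_2),\label{eq:block}\\
e_{00}(x)=c_{1,0}c_{2,0}\,\Omega_{1,0}(x_1)\Omega_{2,0}(x_2)
\Big[\cE\big(q\sgn(x_1x_2)\big)+O\big(q^2\omega(x)\big)\Big].
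\label{eq:zero}
\end{gather}
These estimates suffice. Indeed, \eqref{eq:sum} and Lemma
\ref{lem:marg}(i) give, for either marginal,
\[
\Omega_0\le C\ell_\tau,\qquad
\sum_{j\ge1}2^{jb}e^{-c\tau2^{jb}}\Omega_j(x)\le C\jb{x}^{-1}\ell_\tau(x).
\]
The blocks other than $e_{00}$ therefore contribute
$O(q^2\omega\,\ell_{1,\tau}\ell_{2,\tau})$, and Lemma
\ref{lem:marg}(i) turns \eqref{eq:zero} into the main term.

\emph{Step 1: a series bound.} Let
$T_p=\sum_{k\ge p}q^kw_{1,k}w_{2,k}/k!$, so that $H=1+T_1$ by
\eqref{eq:H}. In view of \eqref{eq:uk} and \eqref{eq:norms}, this
series is controlled on the block $(j,l)$ by
\[
B_p:=\sum_{k\ge p}\frac{(C|q|)^k}{k!}
\big((k+\Lambda_1)(k+\Lambda_2)\big)^{k/2}.
\]
The last factor is at most
$3^{k/2}\big(k^k+(k\Lambda)^{k/2}+(\Lambda_1\Lambda_2)^{k/2}\big)$, and
$\Lambda\le2\Lambda_1\Lambda_2$. Summing the three series gives, for
$q_0$ small,
\begin{equation}\label{eq:B}
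B_p\le C\delta^p\exp(C\delta+Cq^2\Lambda),\qquad p=1,2.
\end{equation}
Jensen's inequality also gives
$H\ge e^{-qu_{1,1}u_{2,1}}\ge e^{-C\delta}$ on the block.

\emph{Step 2: blocks with $j=0$, $l=0$ or $\delta\le1$.} Here
$\delta\le1+q^2\Lambda$. Write $E$ for any quantity of the form
$Ce^{Cq^2\Lambda}$. Then $B_p\le\delta^pE$, $\delta\le E$ and
$1/H\le E$. Since $q^2\le q_0\tau$, such factors are absorbed by
$e^{-c\tau\Lambda}$ once $q_0$ is small.

Let $g(z)=(z^\tau-1)/\tau-(z-1)$. Then $g(1)=g'(1)=0$, and
$|g^{(r)}(z)|\le r!\max(1,1/z)^r$ for $r\ge2$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\cR=T_2+\sum_{r=2}^L\frac{g^{(r)}(1)}{r!}T_1^r+T_1^{L+1}g_*(H),
\end{equation}
where $g_*$ and its first $2L$ derivatives are bounded by
$C\max(1,1/z)^C$.

All terms of \eqref{eq:taylor} but the last are series of products of a
function of $s$ and a function of $t$. We apply \eqref{eq:prod} and
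\eqref{eq:norms} to each product. Since $B_2$ and $B_1^r$, for
$2\le r\le L$, are at most $\delta^2E$, these terms obey
\eqref{eq:block}.

The last term vanishes to high order on both axes. By \eqref{eq:uk} and
the Leibniz and chain rules, for $r,r'\le L$,
\[
\big|s^rt^{r'}\partial_s^r\partial_t^{r'}\big(T_1^{L+1}g_*(H)\big)\big|
\le\delta^2E\,(1\wedge|s|)^{L+1}(1\wedge|t|)^{L+1}.
\]
Taking \eqref{eq:phit} into account, we may integrate by parts up to $L$
times in each variable, with no boundary terms on the axes. The
contribution of this term to $e_{jl}$ is thus at most
\[
\delta^2E\,e^{-c\tau\Lambda}\,
2^j\jb{2^jx_1}^{-L}\,2^l\jb{2^lx_2}^{-L}.
\]
This proves \eqref{eq:block} for the blocks under consideration.

When $j=l=0$, the last term falls within the error in \eqref{eq:zero}.
The others form a series of products of elements of the two algebras
$\cA$, and the products of the norms sum to $O(q^2)$. By \eqref{eq:alg}
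and $w_{i,k}(0)=0$, a product containing at least two functions
$w_{i,k}$ has $c_\pm=0$. Only $T_2$ therefore contributes to the leading
coefficient. By Lemma \ref{lem:low} this coefficient is
\[
c_{1,0}c_{2,0}\sum_{k\ge2}
\frac{(q\sgn(x_1x_2))^k}{k!}h_1(k)h_2(k),
\]
and \eqref{eq:mehler} gives \eqref{eq:zero}.

\emph{Step 3: blocks with $j,l\ge1$ and $\delta>1$.} The factor
$e^{C\delta}$ in \eqref{eq:B} may now be too large to be absorbed, so we
centre the exponent. Let
\[
Z=He^{qu_{1,1}u_{2,1}}
=\E\exp\big(-q(u_{1,1}D_2+u_{2,1}D_1+D_1D_2)\big),
\qquad D_i=U_i-u_{i,1}.
\]
For $q_0$ small, the exponent is at most
$Cq^2\Lambda+c(D_1^2+D_2^2)$, with $c$ as in \eqref{eq:subg}. Hence
\[
1\le Z\le Ce^{Cq^2\Lambda}.
\]
We take $C^M$ norms in the variables $(2^{-j}s,2^{-l}t)$, in which the
block consists of four fixed rectangles. By \eqref{eq:uk},
\eqref{eq:B} and $\delta\le|q|\Lambda$, we have
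$\|Z\|_{C^M}\le C_Me^{C|q|\Lambda}$, where $C$ does not depend on $M$.
The Landau--Kolmogorov interpolation inequality gives, for $M>2L$,
\[
\|Z\|_{C^{2L}}\le C_M\|Z\|_{C^0}^{1-2L/M}\|Z\|_{C^M}^{2L/M}
\le C_Me^{C\eta\tau\Lambda},\qquad\eta:=q_0+1/M .
\]
Since $Z\ge1$, a bound of the same form holds for $\log Z$. It also
holds for $qu_{1,1}u_{2,1}$, whose norm is $O(\tau\Lambda)$, and hence
for $\log H$. Moreover $H^{\tau y}\le Ce^{C\tau|q|\Lambda}$ for
$0\le y\le1$. From
\[
\cR=\log H\int_0^1e^{\tau y\log H}\,dy+qu_{1,1}u_{2,1}
\]
we conclude that $\|\cR\|_{C^{2L}}\le C_Me^{C\eta\tau\Lambda}$, with $C$
still independent of $M$. Fix $M$ large and $q_0$ small, so that this
factor is absorbed by the decay in \eqref{eq:phit}. Since $\delta>1$,
integration by parts gives \eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Since $\kappa_1\kappa_2>1$, we have $|q|\le\tau_*(q)\le\tau$ if $q_0$ is
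small, so Proposition \ref{prop:rem} applies. The function $\phi^\tau$
is integrable, because
\[
\phi(s,t)\le\phi_1\big(s\sqrt{1-|q|}\big)\,\phi_2\big(t\sqrt{1-|q|}\big).
\]
It is therefore enough to show that its continuous inverse transform is
nonnegative. For $x_1x_2\ne0$ we have
\begin{equation}\label{eq:final}
\frac{(\phi^\tau)^\vee}{\tau\,\ell_{1,\tau}\ell_{2,\tau}}
=\tau+q\,\frac{v_{1,\tau}v_{2,\tau}}{\ell_{1,\tau}\ell_{2,\tau}}
+\cE\big(q\sgn(x_1x_2)\big)+O(q^2\omega).
\end{equation}
Take $\tau_0$ as in Lemma \ref{lem:marg}, valid for both marginals. If
$\tau>\tau_0$, the right side is at least $\tau_0-C|q|$, which is
positive for $q_0$ small.

Suppose that $\tau\le\tau_0$. By Lemma \ref{lem:marg}(ii), the second
term is at least $-\kappa_1\kappa_2|q|+c|q|\omega$. By \eqref{eq:h},
the odd part of $\cE(z)$ begins with
$(a_1-1)(a_2-1)\kappa_1\kappa_2z^3/6$, so $\cE(|q|)\ge\cE(-|q|)$ for
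small $q$. Hence \eqref{eq:final} is at least
\[
\tau-\kappa_1\kappa_2|q|+\cE(-|q|)+(c|q|-Cq^2)\omega
=\tau-\tau_*(q)+(c|q|-Cq^2)\omega .
\]
This is positive for $q_0$ small. \qed

\section{Multivariate meta-stable and meta-$t$ risk factors}
\label{sec:meta}

\subsection{Description of the models}
Let $F_\alpha$ be the distribution function with characteristic
function $e^{-|s|^\alpha}$. Let $R$ be a scale of type (S) with index
$\alpha_0$, independent of $G$. The meta-stable vector of \cite{MDR} is,
up to scale factors,
\begin{equation}\label{eq:meta}
X_k=F_{\alpha_k}^{-1}\big(F_{\alpha_0}(RG_k)\big),\qquad k=1,\dots,d.
\end{equation}
The meta-$t$ vector is defined in the same way from Student laws, with
$\nu_0$ degrees of freedom for the copula. The limiting cases
$\alpha_0=2$ and $\nu_0=\infty$ have the copula of $G$. They performed
well in the backtests of \cite{MDR}, and we consider them first.

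\subsection{Gaussian copulas}
\begin{prop}
Let $X$ have admissible marginals and the copula of $G$. If $Q$ is not
diagonal, then $X$ is not $n$-divisible for any $n\ge2$.
\end{prop}
\begin{proof}
We may assume that $d=2$ and $0<q<1$. Define $z$ by $\P(G_1>z)=p$, so
that $p=e^{-z^2(1+o(1))/2}$. Then
\[
\P(G_1>z,\ \pm G_2>z)\le\P(G_1\pm G_2>2z)\le e^{-z^2/(1\pm q)}.
\]
This is $o(p)$ for the upper sign and $o(p^2)$ for the lower one. Lemma
\ref{lem:tail} then forces $n=1$.
\end{proof}

\subsection{Stable copulas}
For $\alpha_0<2$ the coordinates are tail dependent, so Lemma
\ref{lem:tail} does not apply. We use analytic continuation instead.

\begin{thm}
Let $\alpha_0,\alpha_1,\dots,\alpha_d\in\,]1,2[$. The vector
\eqref{eq:meta} is infinitely divisible if and only if
$\alpha_k=\alpha_0$ for every $k$.
\end{thm}
\begin{proof}
If the indices agree, then $X=RG$ is stable. Conversely, let
$(X_1,X_2)$ be infinitely divisible, with characteristic function
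$e^{-\Psi}$. It suffices to show that $\alpha_1=\alpha_0$. The functions
$F=F_{\alpha_1}$ and $F_0=F_{\alpha_0}$ are entire, of finite positive
order. Denote their derivatives by $f$ and $f_0$, and put
$\xi=F_0^{-1}\circ F$, which is analytic near the real axis.

\emph{Step 1: identities between entire functions.} Since $\sqrt\Psi$
is subadditive, $\Psi(s,t)\ge|s|^{\alpha_1}/2-|t|^{\alpha_2}$. Hence
\[
N_t(x)=\frac1{2\pi}\int e^{-isx-\Psi(s,t)}\,ds
\]
is entire for each real $t$. On the real axis it equals
$f(x)\,\E[e^{itX_2}\,|\,X_1=x]$. The density of $(RG_1,RG_2)$ is
\[
p(z,y)=g\big((y-qz)^2+(1-q^2)z^2\big),\qquad g(u)=c\,\E[Ve^{-uV}],
\]
where $V$ is a constant multiple of $R^{-2}$. All exponential moments
of $V$ are finite, since $\E R^{-2k}=2^{-k}\Gamma(1+2k/\alpha_0)/k!$ and
$\alpha_0>1$. Therefore $g$ is entire, and so is
\[
M_t(z)=\int_\R\exp\big(itF_{\alpha_2}^{-1}(F_0(y))\big)\,p(z,y)\,dy .
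\]
Comparing conditional laws, we obtain
\begin{equation}\label{eq:cont}
F=F_0(\xi),\qquad N_t\,f_0(\xi)=f\,M_t(\xi)\quad(t\in\R).
\end{equation}
These identities hold for every analytic continuation of $\xi$.

\emph{Step 2: the continuation is single-valued.} Let $\xi,\tilde\xi$ be
two continuations to the same disc. Outside a discrete subset we have
$f\,f_0(\xi)f_0(\tilde\xi)\ne0$ and $F\ne1/2$. At such a point,
\eqref{eq:cont} and the uniqueness of Fourier transforms give
\[
p(\xi,y)/f_0(\xi)=p(\tilde\xi,y)/f_0(\tilde\xi)
\]
for real, hence for complex, $y$. This entire function of $y$ has
integral one over $\R$, and tends to zero at infinity in every
horizontal strip. It cannot be periodic: a real period would make it
vanish, and a nonreal one would make it bounded. It is symmetric about
both $q\xi$ and $q\tilde\xi$, so $q\xi=q\tilde\xi$.

If $q=0$, the uniqueness of Laplace transforms in $y^2$ shows that
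$e^{-V(\xi^2-\tilde\xi^2)}$ is almost surely constant. As $V$ has a
density, $\tilde\xi=\pm\xi$. The minus sign would give $F=1-F$, which
was excluded. In all cases, therefore, $\xi=\tilde\xi$. The complete
continuation of $\xi$ is thus a holomorphic function on a plane
domain $D$.

\emph{Step 3: $\xi$ is entire.} Suppose that $x_0\in\partial D$. We
claim that $\xi(x)\to\infty$ as $x\to x_0$ in $D$. Otherwise
$\xi(x_k)\to z_0$ along a sequence $x_k\to x_0$. Write
$F_0(z)-F_0(z_0)=\theta(z)^r$, with $\theta$ a local coordinate at
$z_0$. Near $x_k$, for $k$ large, $\xi$ is a branch of
\[
\theta^{-1}\big((F(x)-F(x_0))^{1/r}\big).
\]
It continues boundedly along all paths in a punctured disc about $x_0$.
By Step 2 the singularity is removable, so $x_0\in D$, which is absurd.
This proves the claim.

Rad\'o's theorem states that a continuous function which is holomorphic
off its zero set is holomorphic. Apply it near $x_0$ to $1/\xi$,
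extended by zero outside $D$. We find that $x_0$ is a pole of $\xi$.
Then $F=F_0(\xi)$ makes $F_0$ bounded near infinity, which is
impossible. Hence $D=\mathbb C$.

\emph{Step 4: conclusion.} By P\'olya's theorem \cite{Pol}, if a
composition of entire functions has finite order, then the inner
function is a polynomial or the outer one has order zero. So $\xi$ is a
polynomial. Comparing tails gives $\xi(x)\sim cx^{\alpha_1/\alpha_0}$ as
$x\to+\infty$. Thus $\alpha_1/\alpha_0$ is an integer in $]1/2,2[$, and
equals one.
\end{proof}

\section{Concluding remarks}
The constructions considered above can have the same marginals and yet
behave differently when the horizon is shortened. A nontrivial Gaussian
copula with admissible marginals cannot be split even into two
half-days. A weakly correlated bivariate stable-like or $t$-like law
can be split into $n$ parts exactly for $n\le1/\tau_*(q)$, which is
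about $1/(\kappa_1\kappa_2|q|)$. The obstruction is that large moves of
opposite sign, for positive $q$, are too rare. None of this prevents the
use of the models for one-day Value-at-Risk. It does limit their
compatibility with i.i.d.\ intraday returns.

Three questions remain open. Our proof gives no useful numerical value
of $q_0$, and we do not know whether the criterion of Theorem
\ref{thm:main} holds for all $q$ and $n$. We have not found the exact
threshold for $d\ge3$. Finally, the results of \S\ref{sec:meta} do not
cover the meta-$t$ law with finite $\nu_0$, whose marginal densities
are not entire.

\appendix
\section{Proof of Lemma \ref{lem:gap}}\label{app}
We work again with one marginal.

\subsection{Values on the imaginary axis}
Write $\phi(iy)=\rho(y)e^{-i\vartheta(y)}$ for $y\ge0$, with
$\rho(0)=1$ and $\vartheta(0)=0$. We need the following properties:
\begin{itemize}
\item[(a)] $\rho$ and $\vartheta$ are nondecreasing, and
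$y^{-a}\vartheta(y)$ is nonincreasing;
\item[(b)] $\vartheta(y)\asymp y^a$ for $y\le1$, and
$\vartheta(y)\asymp y^b$ for $y\ge1$.
\end{itemize}
In case (S) they are immediate from $\psi(iy)=y^ae^{i\pi a/2}$ and
$1<a<2$.

In case (T), let $\mu=a/2>1/2$ and $M^2=J_\mu^2+Y_\mu^2$. Expressing
$K_\mu(iy)$ as a Hankel function and using the Wronskian, we get
\[
\rho=cy^\mu M,\qquad
\vartheta'=\frac2{\pi yM^2}=\frac{c'y^{a-1}}{\rho^2}.
\]
The function $yM^2$ decreases to $2/\pi$ \cite[\S13.74]{Wat}. Thus
$\vartheta'$ increases to one, and (b) follows. The function $\phi(iy)$
solves $f''-(a-1)f'/y+f=0$, whence
\[
(y^{1-a}\rho')'=-y^{1-a}(1-\vartheta'^2)\rho\le0 .
\]
At infinity $|\rho'|\le|\phi'(iy)|=O(y^{\mu-1/2})$, so
$y^{1-a}\rho'\to0$. Consequently $\rho'\ge0$. Finally,
\[
y^{-a}\vartheta(y)=c'\int_0^1r^{a-1}\rho(ry)^{-2}\,dr
\]
is nonincreasing, which completes the proof of (a).

\subsection{Comparison of the two transforms}
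The identity
$R=(2\pi)^{-1/2}\int_0^\infty(1-e^{-zR^2/2})z^{-3/2}\,dz$ gives
\begin{equation}\label{eq:u1}
u_1(s)=\frac s{\sqrt{2\pi}}\int_0^\infty
\Big(1-\frac{\phi(\sqrt{s^2+z})}{\phi(s)}\Big)z^{-3/2}\,dz .
\end{equation}
This formula extends $u_1$ analytically to $\Re s>0$. The extension is
continuous up to the boundary and polynomially bounded. In case (T)
this follows from $u_1(s)=\sqrt s\,K_{\mu-1/2}(s)/K_\mu(s)$. In case (S)
the ratio in \eqref{eq:u1} is $e^{-\Delta}$, where
\[
\Delta=\frac a2\int_0^z(s^2+r)^{a/2-1}\,dr
\]
satisfies $\Re\Delta\ge0$ and $|\Delta|\le2z^{a/2}$. Dominated
convergence then applies, and $|u_1(s)|\le C|s|$.

Multiply $\psi$ and $w_1$ by $e^{-\epsilon|s|}$, rotate the Fourier
integrals to the imaginary axis, and let $\epsilon\to0$. For $x>0$ this
gives
\begin{equation}\label{eq:lap}
\ell(x)=\frac1\pi\int_0^\infty e^{-xy}\vartheta(y)\,dy,\qquad
v(x)=\frac1\pi\int_0^\infty e^{-xy}\Re u_1(iy)\,dy .
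\end{equation}
The function $\ell$ is even and $v$ is odd. The assertions on $\ell$
now follow from (b).

Set $s=iy$ and $z=y^2r$ in \eqref{eq:u1}. By (a), the ratio there has
modulus $A_y(r)\le1$. Its argument is
$\vartheta(y)-\vartheta(y\sqrt{(1-r)^+})$, which by (a) lies between $0$
and $\vartheta(y)\big(1-((1-r)^+)^{a/2}\big)$. Therefore
\[
|\Re u_1(iy)|\le\frac{\vartheta(y)}{\sqrt{2\pi}}\int_0^\infty
A_y(r)\big(1-((1-r)^+)^{a/2}\big)r^{-3/2}\,dr .
\]
With $A_y$ replaced by one, an integration by parts shows that the
integral equals $a\,B(1/2,a/2)=\sqrt{2\pi}\,\kappa$. Moreover, if $y\le1$
and $r\ge2y^{-2}$, then $A_y(r)\le\phi(1)<1$. Hence
\[
|\Re u_1(iy)|\le\big(\kappa-cy\,\mathbf 1_{\{y\le1\}}\big)\vartheta(y).
\]
Inserting this in \eqref{eq:lap} and using (b), we obtain
\[
\kappa\ell(x)-|v(x)|\ge c\int_0^1e^{-|x|y}y^{1+a}\,dy
\ge c\jb{x}^{-2-a},
\]
as required. \qed

\begin{thebibliography}{99}
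\bibitem{Bap} R.~B. Bapat, \emph{Infinite divisibility of multivariate
gamma distributions and M-matrices}, Sankhy\=a Ser. A \textbf{51}
(1989), 73--78.

\bibitem{BPS} O.~E. Barndorff-Nielsen, J.~Pedersen and K.~Sato,
\emph{Multivariate subordination, self-decomposability and stability},
Adv. in Appl. Probab. \textbf{33} (2001), 160--187.

\bibitem{BNPA} O.~E. Barndorff-Nielsen and V.~P\'erez-Abreu,
\emph{Extensions of type $G$ and marginal infinite divisibility},
Theory Probab. Appl. \textbf{47} (2003), 202--218.

\bibitem{DF} B.~Das and V.~Fasen-Hartmann, \emph{Aggregating
heavy-tailed random vectors: from finite sums to L\'evy processes},
arXiv:2301.10423.

\bibitem{FD} M.~Finegold and M.~Drton, \emph{Robust graphical modeling
of gene networks using classical and alternative $t$-distributions},
Ann. Appl. Stat. \textbf{5} (2011), 1057--1080.

\bibitem{Gri} R.~C. Griffiths, \emph{Characterization of infinitely
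divisible multivariate gamma distributions}, J. Multivariate Anal.
\textbf{15} (1984), 13--20.

\bibitem{Gro} E.~Grosswald, \emph{The Student $t$-distribution of any
degree of freedom is infinitely divisible}, Z. Wahrsch. Verw. Gebiete
\textbf{36} (1976), 103--109.

\bibitem{MDR} C.~Marinelli, S.~d'Addona and S.~T. Rachev,
\emph{Multivariate heavy-tailed models for Value-at-Risk estimation},
arXiv:1005.2862.

\bibitem{Pol} G.~P\'olya, \emph{On an integral function of an integral
function}, J. London Math. Soc. \textbf{1} (1926), 12--15.

\bibitem{Sato} K.~Sato, \emph{L\'evy processes and infinitely divisible
distributions}, Cambridge University Press, 1999.

\bibitem{Wat} G.~N. Watson, \emph{A treatise on the theory of Bessel
functions}, 2nd ed., Cambridge University Press, 1944.
\end{thebibliography}

\end{document}
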